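\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{listings}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LX}{\mathsf{X}}
\newcommand{\LF}{\mathsf{F}}
\newcommand{\LG}{\mathsf{G}}
\newcommand{\LU}{\mathsf{U}}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}

\title{The Worst-Case Sensitivity of Admissible Probabilistic Loops Is Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Sensitivity of Admissible Probabilistic Loops}
\institute{}
\maketitle

\begin{abstract}
The sensitivities of the moments of an admissible probabilistic loop satisfy linear recurrences whose coefficients depend on the parameters of the loop.
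We study their worst case over \emph{all} iterations and \emph{all} parameter values in a semialgebraic region.
For recurrences with semialgebraic coefficients defined over the rationals, we decide whether this worst case is finite and compute it to any relative precision.
The number of parameters is arbitrary, and we assume neither compactness nor stability.
We also prove that the worst case over the first $N$ iterations is zero, at least exponential, or asymptotic to $cN^\gamma$, where $\gamma$ is a computable rational and $c>0$ is a computable real.
For uniformly bounded sequences, we approximate the robustness of every formula of linear temporal logic, uniformly in the parameters, by a semialgebraic function.
This gives parameter synthesis, up to any positive tolerance, for temporal properties of the transient distributions of finite parametric Markov chains.
In our temporal theorem, neither the tolerance nor the boundedness assumption can be removed.
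\end{abstract}

\section{Introduction}

Probabilistic loops describe systems that evolve under uncertainty, such as epidemics, controllers and randomized protocols.
The rates and probabilities in such a model are usually estimates, so its predictions are useful only if they change little when the estimates change.
Sensitivity analysis measures this dependence~\cite{Aguirre,Barthe,PSense,Wang}.

Moosbrugger, M\"ullner and Kov\'acs~\cite{MMK} automated exact sensitivity analysis for unbounded loops.
For admissible loops, and for some non-admissible ones, they compute the derivative $\partial_p\E(x_n)$ as a closed form in the loop counter $n$ and the parameters.
This answers the question for each given iteration and parameter value.
A guarantee about the model, however, has to cover every iteration and every plausible parameter value.
It concerns the number
\begin{equation}\label{eq:intro}
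L=\sup_{p\in S}\ \sup_{n\in\N}\ \bigl|\partial_p\E(x_n)\bigr|,
\end{equation}
where $S$ is the region of uncertainty.
If $S$ is an interval, $L$ is the best Lipschitz constant that is valid for the whole execution.
Existing automated methods can certify Lipschitz bounds for unbounded loops~\cite{Wang}, but they do not decide whether a bound exists or find the best one.

\begin{figure}[t]
\begin{minipage}[t]{0.42\textwidth}
\begin{lstlisting}
down = 0
while $\star$:
  a = Bernoulli(p)
  b = Bernoulli(p)
  if a + b == 2:
    down = 1
  end
end
\end{lstlisting}
\centering (a)
\end{minipage}\hfill
\begin{minipage}[t]{0.55\textwidth}
\begin{lstlisting}
x, y = a, 0
while $\star$:
  g = Normal(0,1)
  x, y = c*x - s*y + g,
         s*x + c*y
end
\end{lstlisting}
\centering (b)
\end{minipage}
\caption{Two admissible loops: (a) a system that goes down when two components fail together, and (b) a noisy oscillator with $(c,s)=(\cos\theta,\sin\theta)$.}
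\label{fig:loops}
\end{figure}

A closed form does not by itself yield $L$.
In Fig.~\ref{fig:loops}a, we have $\partial_p\E(\mathit{down}_n)=2np(1-p^2)^{n-1}$.
This tends to $0$ for each $p\in[0,1]$, and yet $L=\infty$: the worst case up to iteration $N$ is asymptotic to $\sqrt{2N/e}$.
In Fig.~\ref{fig:loops}b, we have $\partial_a\E(y_n)=\sin n\theta$.
The supremum of $|\sin n\theta|$ equals $1$ if $\theta/\pi$ is irrational, and is smaller if $\theta/\pi$ is a fraction with odd denominator.
It is thus discontinuous on a dense set of parameters, and no formula of real arithmetic defines it.
Unrolling the loop and sampling the parameters gives lower bounds on $L$, but no criterion for when to stop.

\emph{In this paper, we show that the loop counter can be eliminated from~\eqref{eq:intro} at the cost of an arbitrarily small relative error, simultaneously for all parameter values.}
What remains is a problem in the decidable first-order theory of the reals.

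\paragraph{\bf Our approach to worst-case sensitivities.}
We stop the loop at a geometrically distributed time and take the mean of the $2k$th power of the sensitivity at that time.
Where it is finite, this mean is a rational function of the parameters and the stopping rate.
We treat the stopping rate as one more variable and maximize over it.
The result is within a factor polynomial in $k$ of the $2k$th power of the true worst case, and this factor depends only on $k$ and the order of the recurrence.
Taking $2k$th roots makes the factor tend to $1$.
The estimate combines an inequality for exponential sums due to Borwein and Erd\'elyi~\cite{BE} with the use of high powers as in Barvinok~\cite{Barvinok}.
We then extend the elimination to finite time horizons and to nested temporal operators.

\paragraph{\bf Our contributions.}
Our results hold for all linear recurrences whose coefficients and initial values are semialgebraic functions, defined over $\Q$, on a semialgebraic region.
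This covers the recurrences of~\cite{MMK} under the conventions of Section~\ref{sec:recurrences}.
\begin{itemize}
\item We approximate the supremum over all iterations by a semialgebraic function of the parameters, within any factor $1+\eps$ (Theorem~\ref{thm:elim}).
Hence finiteness of $L$ is decidable, and $L$ is computable to any relative precision (Corollary~\ref{cor:main}).
\item We determine the growth of the worst case over $N$ iterations. Unless it is zero or at least exponential, it is asymptotic to $cN^\gamma$, and we compute $\gamma$ exactly and $c$ to any precision (Theorem~\ref{thm:growth}).
\item For uniformly bounded sequences, we eliminate time from the robustness of every formula of linear temporal logic (LTL), up to any additive error (Theorem~\ref{thm:ltl}). This yields approximate parameter synthesis, in particular for finite parametric Markov chains (Corollary~\ref{cor:synth}).
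\item We show that the temporal result fails without the tolerance, and also without boundedness (Proposition~\ref{prop:limits}).
\end{itemize}

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, use $\|\cdot\|$ for the Euclidean norm, and set $0^0=1$.
The \emph{shift by $h\in\N$} of a sequence $(v_n)_n$ is the sequence $(v_{n+h})_n$.

\subsection{Semialgebraic Functions}

A set is \emph{semialgebraic} if it is defined by a first-order formula over $(\R,+,\cdot,<)$ with rational constants.
A function is semialgebraic if its graph is.
Algorithms receive and return such objects as formulas.
For functions into $[0,\infty]$, the set on which the value is $\infty$ is given by a separate formula.

We use the following standard facts~\cite{BPR,BCR}.
Quantifiers can be eliminated effectively.
In particular, suprema and infima of semialgebraic functions over semialgebraic families of sets are semialgebraic and computable, and a point with algebraic coordinates can be computed in every non-empty semialgebraic set.
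A bounded semialgebraic function on $(0,1)$ has a limit at $1$, which is a computable algebraic number.
By Puiseux expansion, every semialgebraic $G\colon(0,1)\to(0,\infty)$ satisfies $G(r)\sim a(1-r)^{-\gamma}$ as $r\to1$, for some $a>0$ and $\gamma\in\Q$.
One finds $\gamma$ and $a$ by enumerating the rationals and testing the limit.

\begin{definition}[Approximable Function]
A function $f\colon Z\to\R$ on a semialgebraic set is \emph{approximable} if, given a rational $\eps>0$, one can compute a semialgebraic $g\colon Z\to\R$ with $|f-g|\le\eps$ everywhere on $Z$.
\end{definition}

Approximable functions are closed under sums, rational multiples, $\min$, $\max$, and substitution of semialgebraic maps.
They are also closed under suprema and infima over semialgebraic families of non-empty sets, provided the result is finite, because these operations do not increase a uniform error.
All our approximability proofs are algorithms that are uniform in their input data.

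\subsection{Parametric C-finite Sequences}

\begin{definition}[Parametric C-finite Sequence]\label{def:cfinite}
Let $S\subseteq\R^l$ be non-empty and semialgebraic.
A \emph{parametric C-finite sequence of order $d\ge1$} on $S$ is given by semialgebraic maps $A\colon S\to\R^{d\times d}$ and $b,c\colon S\to\R^d$. Its terms are
\[
u_n(p)=c(p)^{\top}A(p)^n\,b(p)\qquad(n\in\N,\ p\in S).
\]
It is \emph{uniformly bounded} if $\sup_{p\in S}\sup_n|u_n(p)|<\infty$.
\end{definition}

The order need not be minimal.
Direct sums and Kronecker products show that these sequences are effectively closed under sums and products.
Semialgebraic functions of $p$ are sequences of order $1$.
For fixed $p$, the shifts of $u(p)$ span a space of dimension at most $d$.
By the Cayley--Hamilton theorem, $u(p)$ is zero if its first $d$ terms are.

\subsection{Moment and Sensitivity Recurrences}\label{sec:recurrences}

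We use the program model of~\cite{Polar,MMK}.
A loop has an initialization part and a body that is repeated forever.
The body consists of polynomial assignments, probabilistic choices, draws from distributions, and if-statements.
Constants may depend on parameters $p=(p_1,\dots,p_l)$.
We write $x_n$ for the value of a variable $x$ after $n$ iterations, and likewise $M_n$ for a monomial $M$ in the variables.
The \emph{sensitivity} of $\E(M_n)$ with respect to $p_i$ is its partial derivative $\partial_{p_i}\E(M_n)$.

A variable is \emph{defective} if it depends non-linearly on itself.
A loop is \emph{admissible} if it has no defective variables and branches only on finite-valued variables.
We need two results about these loops.
\begin{enumerate}
\item For an admissible loop and any monomial $M$, one can compute a finite system of linear recurrences, with coefficients independent of $n$, that contains $\E(M_n)$~\cite{Polar}. Differentiating it gives such a system for $\partial_{p_i}\E(M_n)$.
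\item Suppose a loop branches only on finite-valued variables, all its defective variables are $p_i$-independent, and all dependencies on them are $p_i$-free, in the syntactic sense of~\cite{MMK}. Then one can compute such a system for $\partial_{p_i}\E(x_n)$, for every variable $x$~\cite[Theorem~2]{MMK}.
\end{enumerate}

Whenever we speak of loops, we assume that the coefficients and initial values of these systems lie in $\Q(p)$, and that $S$ is a semialgebraic region on which the loop is well defined and these functions have no poles.
This is the case for the loops in Fig.~\ref{fig:loops}.
The moments and sensitivities above are then parametric C-finite sequences on $S$.
So are the transient probabilities of a finite Markov chain whose transition matrix and initial distribution are semialgebraic in $p$.

\section{Worst-Case Sensitivity Analysis}

We first treat the supremum over all iterations (Section~\ref{sec:elim}), then finite horizons (Section~\ref{sec:growth}), and finally temporal specifications (Section~\ref{sec:ltl}).

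\begin{definition}[Worst Case]
For a parametric C-finite sequence $u$ on $S$ and a real $N\ge0$, let
\[
L_u=\sup_{p\in S}\sup_{n\in\N}|u_n(p)|,\qquad
W_u(N)=\sup_{p\in S}\max_{n\le N}|u_n(p)|.
\]
Both take values in $[0,\infty]$.
If $u$ is a sensitivity of a loop, we call $L_u$ the \emph{worst-case sensitivity}.
\end{definition}

\subsection{Eliminating the Loop Counter}\label{sec:elim}

A sequence in a low-dimensional shift-invariant space cannot have an isolated peak at a late time.
The next lemma makes this precise.
It is a discrete form of an inequality of Borwein and Erd\'elyi~\cite{BE}, and the averaging argument is theirs.

\begin{lemma}[Peak Bound]\label{lem:peak}
Let $V$ be a vector space of real sequences that is closed under shifts and has dimension at most $D$.
Then, for all $v\in V$ and $n\in\N$,
\[
v_n^2\le\frac{D}{n+1}\sum_{j=0}^{2n}v_j^2 .
\]
\end{lemma}
\begin{proof}
The restrictions of the members of $V$ to $\{0,\dots,n\}$ form a subspace of $\R^{n+1}$.
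Let $f_1,\dots,f_{D'}$ be an orthonormal basis of it, and put $\kappa(i)=\sum_h f_h(i)^2$.
Since $\sum_{i=0}^n\kappa(i)=D'\le D$, some $i\le n$ has $\kappa(i)\le D/(n+1)$.
By the Cauchy--Schwarz inequality, every $w\in V$ satisfies $w_i^2\le\kappa(i)\sum_{j=0}^n w_j^2$.
Now take for $w$ the shift of $v$ by $n-i$.\qed
\end{proof}

For a parametric C-finite sequence $u$ of order $d$, an integer $k\ge1$ and $r\in[0,1)$, define
\[
H_k(p,r)=(1-r)\sum_{n\ge0}r^n u_n(p)^{2k},\qquad
B_k(p)=\sup_{0\le r<1}H_k(p,r),
\]
with values in $[0,\infty]$. Let $D_k=\binom{k+d-1}{d-1}$.

\begin{lemma}[Geometric Stopping]\label{lem:abel}
For all $p\in S$ and $k\ge1$,
\[
B_k(p)\le\sup_n u_n(p)^{2k}\le 6D_k\,B_k(p).
\]
\end{lemma}
\begin{proof}
The first inequality holds because the weights $(1-r)r^n$ sum to $1$.
For the second, fix $p$ and let $V$ consist of the sequences $(f(A^nb))_n$, where $f$ is a homogeneous polynomial of degree $k$ in $d$ variables.
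This space has dimension at most $D_k$ and contains $(u_n^k)_n$.
It is closed under shifts, since $x\mapsto f(Ax)$ is again such a polynomial.

Given $n$, let $r=2n/(2n+1)$, so that $r^j\ge1/e$ for all $j\le2n$.
Lemma~\ref{lem:peak} gives
\[
u_n^{2k}\le\frac{D_k}{n+1}\sum_{j=0}^{2n}u_j^{2k}
\le\frac{D_k}{n+1}\,e\,(2n+1)\,H_k(p,r)\le6D_k\,B_k(p),
\]
as claimed.\qed
\end{proof}

The vector of all monomials of degree $2k$ in the coordinates of $A^nb$ evolves linearly.
We can therefore compute a representation $u_n^{2k}=\hat c^{\top}\hat A^n\hat b$ of order $D_{2k}$.
Put
\begin{equation}\label{eq:PQ}
Q(p,r)=\det(I-r\hat A),\qquad P(p,r)=\hat c^{\top}\operatorname{adj}(I-r\hat A)\,\hat b .
\end{equation}
These are polynomials in $r$ whose coefficients are semialgebraic in $p$.

\begin{lemma}[Rational Form]\label{lem:rational}
For all $p\in S$,
\[
B_k(p)=\sup\Bigl\{(1-r)\frac{P(p,r)}{Q(p,r)}\ :\ 0\le r<1,\ Q(p,r)\ne0\Bigr\}.
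\]
In particular, $B_k$ is a computable semialgebraic function.
\end{lemma}
\begin{proof}
Fix $p$.
The power series $\sum_n u_n^{2k}r^n$ is the expansion of $P/Q$ at $0$. Let $R>0$ be its radius of convergence.
Since $Q(p,0)=1$, the polynomial $Q(p,\cdot)$ has finitely many zeros.

If $R\ge1$, then $H_k(p,\cdot)$ is continuous on $[0,1)$ and equals $(1-r)P/Q$ outside these zeros, so the two suprema agree.
If $R<1$, then $R$ is a singularity by Pringsheim's theorem~\cite[Theorem~IV.6]{FS}, because the coefficients are non-negative.
Thus $R$ is a pole, and the sum of the series tends to $+\infty$ as $r$ increases to $R$.
Both suprema are then infinite.\qed
\end{proof}

\begin{algorithm}[t]
\caption{Eliminating the Loop Counter}\label{alg:elim}
\begin{algorithmic}[1]
\Require parametric C-finite sequence $u$ of order $d$ on $S$, rational $\eps>0$
\Ensure semialgebraic $G$ with $G(p)\le\sup_n|u_n(p)|\le(1+\eps)G(p)$ on $S$
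\State $k\gets$ least positive integer with $6D_k\le(1+\eps)^{2k}$
\State compute $P$ and $Q$ as in~\eqref{eq:PQ}
\State $B_k(p)\gets\sup\{(1-r)P/Q: 0\le r<1,\ Q\ne0\}$ \Comment{quantifier elimination}
\State \Return $G=B_k^{1/(2k)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Elimination of the Loop Counter]\label{thm:elim}
Given a parametric C-finite sequence $u$ on $S$ and a rational $\eps>0$, Algorithm~\ref{alg:elim} computes a semialgebraic function $G\colon S\to[0,\infty]$ such that
\[
G(p)\le\sup_{n\in\N}|u_n(p)|\le(1+\eps)\,G(p)\qquad\text{for all }p\in S.
\]
\end{theorem}
\begin{proof}
The integer $k$ exists because $D_k$ is a polynomial in $k$.
The function $G$ is semialgebraic and computable by Lemma~\ref{lem:rational}.
Taking $2k$th roots in Lemma~\ref{lem:abel} gives the inequalities.\qed
\end{proof}

The error bound holds at every parameter value, so it is preserved by any further suprema and infima over parameters.

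\begin{corollary}[Worst-Case Sensitivities]\label{cor:main}
Let $u$ be a parametric C-finite sequence on $S$, for example a moment or a sensitivity of an admissible loop.
For each of the following quantities, one can decide whether it is $0$, decide whether it is $\infty$, and otherwise compute it within any factor $1+\eps$:
\begin{enumerate}
\item the worst case $L_u$;
\item the least $\Lambda\in[0,\infty]$ such that $|u_n(p)-u_n(q)|\le\Lambda\|p-q\|$ for all $n\in\N$ and all $p\ne q$ in $S$;
\item the optimum $\inf_a\sup_{q:(a,q)\in S}\sup_n|u_n(a,q)|$, where $p=(a,q)$ is split into design parameters $a$, ranging over the projection of $S$, and uncertain parameters $q$.
\end{enumerate}
If the optimum in~(3) is positive and finite, one can also compute a design $a$ that is optimal within a factor $1+\eps$.
\end{corollary}
\begin{proof}
For~(1) and~(3), replace $\sup_n|u_n|$ by $G$.
The resulting quantity is $\infty$ or a computable algebraic number, and it is within a factor $1+\eps$ of the original one.
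For~(2), apply~(1) to $(u_n(p)-u_n(q))/\|p-q\|$ on $\{(p,q)\in S^2:p\ne q\}$; if this set is empty, then $\Lambda=0$.
For the last claim, compute an algebraic point $a$ at which $\sup_qG(a,q)$ is at most $1+\eps$ times its infimum.
This $a$ is optimal within $(1+\eps)^2$, and $\eps$ is arbitrary.\qed
\end{proof}

The same theorem controls the entire distribution of a bounded variable.
The \emph{Kantorovich distance} between the distributions of $x_n$ at parameters $p$ and $q$ is
$\mathrm{Kan}_n(p,q)=\sup_f|\E_p f(x_n)-\E_q f(x_n)|$, where $f$ ranges over the $1$-Lipschitz functions.

\begin{corollary}[Sensitivity of Distributions]\label{cor:kant}
Let $x$ be a variable of an admissible loop such that $x_n\in[0,1]$ almost surely, for all $n$ and all $p\in S$.
Then $(p,q)\mapsto\sup_n\mathrm{Kan}_n(p,q)$ is approximable on $S^2$.
\end{corollary}
\begin{proof}
We may assume $f(0)=0$.
The Bernstein polynomial
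\[
\tilde f(x)=\sum_{j=0}^k f(j/k)\binom kj x^j(1-x)^{k-j}
\]
is within $1/(2\sqrt k)$ of $f$ on $[0,1]$.
Replacing $f$ by $\tilde f$ therefore changes $\mathrm{Kan}_n$ by at most $1/\sqrt k$.
The possible vectors $(f_j)_j=(f(j/k))_j$ form the polytope given by $f_0=0$ and $|f_{j+1}-f_j|\le1/k$.
With the $f_j$ as extra parameters, $\E_p\tilde f(x_n)-\E_q\tilde f(x_n)$ is a parametric C-finite sequence bounded by $2$.
Apply Theorem~\ref{thm:elim} and take the supremum over the polytope.\qed
\end{proof}

\subsection{Growth of Worst-Case Sensitivities}\label{sec:growth}

When $L_u=\infty$, one wants to know how fast the worst case grows with the horizon.
We cannot restrict a C-finite sequence to $n\le N$ without increasing its order with $N$.
We can, however, multiply it by $\omega(r^n)$, where $r$ is a new parameter and $\omega$ is a fixed polynomial that resembles a step function.
The product is again a parametric C-finite sequence.

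\begin{lemma}[Cutoff Polynomial]\label{lem:cutoff}
Given a rational $\eta\in(0,1]$, one can compute $\omega\in\Q[z]$ such that $\omega\ge1$ on $[e^{-1},1]$, $|\omega|\le1+\eta$ on $[0,1]$, and $|\omega(z)|\le\eta z$ on $[0,e^{-1-\eta}]$.
\end{lemma}
\begin{proof}
Let $\psi$ be $0$ on $[0,e^{-1-\eta}]$, equal to $1+\eta/2$ on $[e^{-1},1]$, and linear in between.
The function $\psi(z)/z$, extended by $0$ at $0$, is computable and has a computable Lipschitz bound.
Using Bernstein polynomials, compute $\omega_0\in\Q[z]$ within $\eta/2$ of it on $[0,1]$.
Then $\omega=z\omega_0$ satisfies $|\omega(z)-\psi(z)|\le\eta z/2$, which gives all three properties.\qed
\end{proof}

\begin{theorem}[Growth of the Worst Case]\label{thm:growth}
For a parametric C-finite sequence $u$ of order $d$, exactly one of the following holds, and one can decide which.
\begin{enumerate}
\item $W_u(N)=0$ for all $N$.
\item There is $\lambda>1$ with $\lambda^N\le W_u(N)\le\infty$ for all sufficiently large $N$.
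\item $W_u(N)\sim cN^\gamma$ as $N\to\infty$, for a rational $\gamma\in[0,d-1]$ and a real $c>0$.
\end{enumerate}
In case~(3), one can compute $\gamma$ exactly and $c$ to any precision.
\end{theorem}
\begin{proof}
The cases are mutually exclusive, and Corollary~\ref{cor:main} decides case~(1).
Assume it does not hold, and write $W=W_u$.

\paragraph{Exponential or polynomial growth.}
If $W(d-1)=\infty$, we are in case~(2), so assume $W(d-1)<\infty$.
For $p\in S$, let $\chi_p$ be the monic polynomial of least degree that annihilates $u(p)$ when evaluated at the shift operator. Its degree is at most $d$.

Suppose some $\chi_p$ has a root $\mu$ with $|\mu|>1$.
Applying $\chi_p(X)/(X-\mu)$ to $u(p)$ yields a sequence $(\alpha\mu^n)_n$, and $\alpha\ne0$ by minimality.
Hence $W(n+d)\ge\alpha'|\mu|^n$ for some $\alpha'>0$ and all $n$, and we are in case~(2).

Otherwise, the roots $\mu_i$ of every $\chi_p$ lie in the closed unit disc.
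Then $\sum_n u_n(p)z^n=T(z)/\prod_i(1-\mu_iz)$, where $T$ has degree less than $d$ and coefficients of absolute value at most $2^dW(d-1)$.
The $n$th coefficient of $1/\prod_i(1-\mu_iz)$ has absolute value at most $(n+1)^{d-1}$.
Therefore
\begin{equation}\label{eq:poly}
W(N)\le d\,2^d\,W(d-1)\,(N+1)^{d-1}.
\end{equation}

For $r\in(0,1)$, let $M(r)=\sup_{p,n}|u_n(p)|r^n$.
In case~(2), $M(r)=\infty$ for $r>1/\lambda$.
Under~\eqref{eq:poly}, $M(r)$ is finite for all $r$.
Theorem~\ref{thm:elim}, with $r$ as an extra parameter and followed by a supremum over $p$, gives a semialgebraic $G$ with $G\le M\le2G$.
We decide case~(2) by testing whether $G$ takes the value $\infty$.
From now on, assume~\eqref{eq:poly}.

\paragraph{The exponent.}
The function $G$ is positive and finite.
Compute $a>0$ and $\gamma\in\Q$ with $G(r)\sim a(1-r)^{-\gamma}$.
Since $M$ is non-decreasing, $\gamma\ge0$.

For $\omega\in\Q[z]$ with $\omega(0)=0$, let $M_\omega(r)=\sup_{p,n}|u_n(p)\,\omega(r^n)|$.
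It is at most a constant multiple of $M(r)$.
We claim that
\[
\ell_\omega=\lim_{r\to1}(1-r)^\gamma M_\omega(r)
\]
exists and is computable.
Indeed, for each $\eps$, Theorem~\ref{thm:elim} gives a semialgebraic $G_\eps$ with $G_\eps\le M_\omega\le(1+\eps)G_\eps$.
The function $(1-r)^\gamma G_\eps(r)$ is semialgebraic and bounded near $1$, so it has a computable limit $a_\eps$.
The lower and upper limits of $(1-r)^\gamma M_\omega(r)$ both lie in $[a_\eps,(1+\eps)a_\eps]$.
As $\eps$ is arbitrary, the claim follows.
Write $\ell$ for the limit belonging to $\omega=z$, that is, to $M$ itself. Then $\ell\ge a>0$.

\paragraph{The constant.}
Put $r=e^{-1/N}$, so that $N(1-r)\to1$ as $N\to\infty$.
Let $c^-$ and $c^+$ be the lower and upper limits of $W(N)/N^\gamma$ for real $N\to\infty$.
Since $W(N)\le eM(r)$, we have $c^+\le e\ell$.
For the polynomial $\omega$ of Lemma~\ref{lem:cutoff}, distinguishing $n\le(1+\eta)N$ from $n>(1+\eta)N$ gives
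\[
W(N)\le M_\omega(r)\le(1+\eta)\,W\bigl((1+\eta)N\bigr)+\eta M(r).
\]
Dividing by $N^\gamma$ and passing to limits, we obtain
\[
c^+\le\ell_\omega\le(1+\eta)^{1+\gamma}c^-+\eta\ell .
\]
Letting $\eta\to0$ shows $c^-=c^+=:c$.
Moreover, $0\le\ell_\omega-c\le((1+\eta)^{1+\gamma}-1)e\ell+\eta\ell$, so $c$ is computable.

It remains to show $c>0$.
For $\gamma=0$, this holds because $W$ is non-decreasing and not identically zero.
Suppose $\gamma>0$ and $c=0$.
For every $\delta>0$, there is then a constant $K$ with $W(n)\le\delta n^\gamma+K$ for all $n$.
Hence
\[
M(e^{-1/N})\le\sup_nW(n)e^{-n/N}\le\delta(\gamma/e)^\gamma N^\gamma+K.
\]
This forces $\ell=0$, a contradiction.
Finally, \eqref{eq:poly} gives $\gamma\le d-1$.\qed
\end{proof}

\subsection{Temporal Specifications}\label{sec:ltl}

Requirements on a model often relate several quantities over time.
An example is: whenever the expected infection level exceeds a threshold, its sensitivity to the vaccination rate stays negative until the level is low again.
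We express such requirements in LTL and evaluate them with the robustness semantics of Fainekos and Pappas~\cite{FP}.

\begin{definition}[Robustness]\label{def:robust}
Let $u^{(1)},\dots,u^{(m)}$ be parametric C-finite sequences on $S$, called \emph{signals}.
Formulas are given by
\[
\varphi::=u^{(i)}\ge0\ \mid\ \neg\varphi\ \mid\ \varphi\wedge\varphi\ \mid\ \LX\varphi\ \mid\ \LF_{\le t}\,\varphi\ \mid\ \varphi\,\LU_{\le t}\,\varphi,
\]
where each \emph{deadline} $t\colon S\to[0,\infty]$ is semialgebraic.
For fixed $p$, the \emph{robustness} at time $n$ is defined by
\begin{align*}
\rho_n(u^{(i)}\ge0)&=u^{(i)}_n(p), & \rho_n(\neg\varphi)&=-\rho_n(\varphi),\\
\rho_n(\varphi\wedge\psi)&=\min\bigl(\rho_n(\varphi),\rho_n(\psi)\bigr), & \rho_n(\LX\varphi)&=\rho_{n+1}(\varphi),
\end{align*}
and, with $i$ and $j$ ranging over $\N$,
\begin{align*}
\rho_n(\LF_{\le t}\,\psi)&=\sup_{j\le t(p)}\rho_{n+j}(\psi),\\
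\rho_n(\varphi\,\LU_{\le t}\,\psi)&=\sup_{j\le t(p)}\min\Bigl(\rho_{n+j}(\psi),\ \min_{i<j}\rho_{n+i}(\varphi)\Bigr).
\end{align*}
An empty minimum is $+\infty$.
We write $\rho_\varphi(p)$ for $\rho_0(\varphi)$.
\end{definition}

The deadline $t=\infty$ gives the usual operators $\LF$ and $\LU$, and $\LG=\neg\LF\neg$.
By induction on formulas, $p$ satisfies $\varphi$ in the Boolean sense if $\rho_\varphi(p)>0$, and violates it if $\rho_\varphi(p)<0$.
Also by induction, changing all signal values by at most $\delta$ changes the robustness by at most $\delta$.

Theorem~\ref{thm:elim} cannot simply be applied once for each temporal operator, because the robustness of a subformula, viewed as a sequence in $n$, is in general not a parametric C-finite sequence.
Nevertheless, time can be eliminated from every formula.

\begin{theorem}[Elimination of Temporal Operators]\label{thm:ltl}
If all signals are uniformly bounded on $S$, then $\rho_\varphi$ is approximable for every formula $\varphi$.
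That is, from the signals, $\varphi$ and a rational $\eps>0$, one can compute a semialgebraic $g$ with $|\rho_\varphi(p)-g(p)|\le\eps$ for all $p\in S$.
\end{theorem}
\begin{proof}[Outline]
We first change coordinates so that all powers of the recurrence matrix $A$ are bounded independently of $p$.
The robustness of each subformula is then a Lipschitz function of the state $x$.
A pigeonhole argument shows that the set $\{A^nx:n\le\tau\}$ changes little when a large $\tau$ grows by a small fraction.
Together with Theorem~\ref{thm:elim} and Lemma~\ref{lem:cutoff}, this makes the distance from a point to that set approximable, with $\tau$ as a real variable.
Each temporal operator can be expressed through this distance and suprema over real variables.
The complete proof is in Appendix~\ref{app:ltl}.\qed
\end{proof}

The hypothesis of Theorem~\ref{thm:ltl} is decidable by Corollary~\ref{cor:main}.
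It always holds if the signals are polynomials over $\Q$ in the transient probabilities of a finite parametric Markov chain.
The chain may be periodic or reducible, and its graph may change with the parameters.

\begin{corollary}[Parameter Synthesis]\label{cor:synth}
Given uniformly bounded signals, a formula $\varphi$ and a rational $\eps>0$, one can compute a partition of $S$ into semialgebraic sets $S^+$, $S^-$ and $S^0$ such that all $p\in S^+$ satisfy $\varphi$, all $p\in S^-$ violate $\varphi$, and $|\rho_\varphi|\le\eps$ on $S^0$.
The numbers $\sup_S\rho_\varphi$ and $\inf_S\rho_\varphi$ are computable to any precision.
\end{corollary}
\begin{proof}
Compute $g$ within $\eps/2$ of $\rho_\varphi$, and let $S^+=\{g>\eps/2\}$ and $S^-=\{g<-\eps/2\}$.
The supremum and infimum of $g$ are computable and within $\eps/2$ of those of $\rho_\varphi$.\qed
\end{proof}

\section{Examples, Cost and Limits}

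We have not implemented our algorithms. The following examples are computed by hand.

\begin{example}
For Fig.~\ref{fig:loops}a, let $u_n(p)=2np(1-p^2)^{n-1}$ on $S=[0,1]$.
With $q=(1-p^2)^2$, we get
\[
H_1(p,r)=\frac{4p^2r(1-r)(1+qr)}{(1-qr)^3}.
\]
Along the curve $r=1-p^2$, this is asymptotic to $8/(27p^2)$ as $p\to0$.
Hence $L_u=\infty$ by Lemma~\ref{lem:abel}.
For $n\ge1$, the maximum of $u_n$ is attained at $p^2=1/(2n-1)$.
In Theorem~\ref{thm:growth}, we thus have $\gamma=1/2$ and $c=\sqrt{2/e}$.
So $\gamma$ need not be an integer, and $c$ need not be algebraic.
\end{example}

\begin{example}
In the vaccination model of~\cite{MMK}, the expected vaccine efficiency satisfies $f_0=0$ and $f_{n+1}=q(1-v)f_n+\frac34v$.
Here $v\in[0,1]$ is the vaccination rate and $q\in[0,1]$ is the fraction of efficiency retained in each step.
The sensitivity $s_n=\partial_vf_n$ satisfies $s_{n+1}=q(1-v)s_n+\frac34-qf_n$.
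Since $0\le f_n\le\frac34$, we have $0\le s_n\le\frac34\sum_{j<n}q^j$, with equality on the right at $v=0$.
Thus $L_s=7.5$ on the region $q\le0.9$, while $W_s(N)=\frac34\lfloor N\rfloor$ on the full square.
\end{example}

\paragraph{Cost.}
Fix the number $l$ of parameters.
Suppose that the entries of $A$, $b$ and $c$ are rational functions, that $S$ is given by a quantifier-free formula, and that all polynomials are encoded densely.
With a fixed number of variables, the determinants in~\eqref{eq:PQ} and quantifier elimination take polynomial time~\cite{BPR}.
For $k=1$, the matrix $\hat A$ has size $\binom{d+1}{2}$.
Hence we decide whether $L_u<\infty$, and approximate $L_u$ within a factor $\sqrt{6d}$, in time polynomial in the size of the recurrence and of $S$.
If $d$ is fixed too, then $k$ and $D_{2k}$ in Algorithm~\ref{alg:elim} are polynomial in $1/\eps$.
The factor $1+\eps$ is then reached in time polynomial in the input size and $1/\eps$.

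\paragraph{Limits.}
Our algorithms do not decide whether a computed quantity is exactly equal to a given positive threshold.
For temporal specifications, a standard argument in the style of Richardson~\cite{Richardson} shows that both restrictions in Corollary~\ref{cor:synth} are needed.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item For signals that need not be uniformly bounded, no algorithm distinguishes $\sup_S\rho_\varphi=1$ from $\sup_S\rho_\varphi\le0$.
\item For uniformly bounded signals, it is undecidable whether some $p\in S$ satisfies $\varphi$.
\end{enumerate}
\end{proposition}
\begin{proof}
It is undecidable whether a polynomial $T\in\Z[p_1,\dots,p_l]$ has a zero in $\N^l$~\cite{Matiyasevich}.
Let $D=\deg T$ and $S=\R^l$.
Compute an integer $\kappa\ge1$ such that $K(p)=\kappa(1+\|p\|^2)^D$ is at least $4\sum_j|\partial_jT(q)|$ whenever $\max_j|q_j-p_j|\le1$.
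Consider the signals
\[
u^{(0)}_n=1-4T(p)^2,\qquad u^{(j)}_n=1-K(p)^2(n-p_j)^2\quad(1\le j\le l)
\]
and the formula $\varphi=(u^{(0)}\ge0)\wedge\bigwedge_{j=1}^l\LF(u^{(j)}\ge0)$.

We always have $\rho_\varphi\le1$, with equality at every zero of $T$ in $\N^l$.
Conversely, suppose $p$ satisfies $\varphi$.
Then $|T(p)|\le\frac12$, and some $a\in\N^l$ has $\max_j|a_j-p_j|\le1/K(p)$.
The mean value theorem gives $|T(a)|\le\frac34$, so $T(a)=0$.
Thus, if $T$ has no zero in $\N^l$, no $p$ satisfies $\varphi$ and $\rho_\varphi\le0$ everywhere.
This proves~(1).

For~(2), multiply all signals by $2^{-n}(1+\|p\|^2)^{-2D-1}$.
They become uniformly bounded and keep their signs.\qed
\end{proof}

\section{Related Work}

\paragraph{Sensitivity of Probabilistic Programs.}
Our starting point is the work of Moosbrugger, M\"ullner and Kov\'acs~\cite{MMK}, which builds on moment recurrences~\cite{BKS,Polar} and supplies the input to our algorithms.
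Exact sensitivities for loops with static bounds are computed in~\cite{PSense}.
Program logics and calculi~\cite{Aguirre,Barthe} and martingale methods~\cite{Wang} prove upper bounds on expected or Kantorovich distances.
They apply to programs outside our class, but give sufficient conditions.
For the class we consider, our procedures always terminate and return matching upper and lower bounds to any requested precision.

\paragraph{Linear Recurrences and Markov Chains.}
Decision procedures for the Skolem problem, and for positivity of simple recurrences, have recently been announced~\cite{Noncancellation,Skolem}.
They concern one recurrence at a time and do not address quantification over real coefficients.
Baier et al.~\cite{Orbit} decide point-to-point reachability for linear systems with one parameter.
Monotonicity of unbounded reachability probabilities in parametric Markov chains is studied in~\cite{Spel}. These probabilities are rational functions and involve no time variable.

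Two results are closest to Corollary~\ref{cor:synth}.
Agrawal et al.~\cite{AAGT} approximately verify temporal properties of the distributions of a Markov chain with a fixed transition matrix.
Baier et al.~\cite{Prefix} allow parametric transitions. For prefix-independent $\omega$-regular properties and non-degenerate instances, they compute the feasible parameters up to a null set.
Corollary~\ref{cor:synth} needs a tolerance, but it covers all of LTL, including safety and reachability, and every parameter value.
The use of a tolerance follows $\delta$-decidability~\cite{GAC}, where quantifiers range over bounded intervals. Here both time and parameters may be unbounded.

\paragraph{Bounds on Powers.}
The Kreiss matrix theorem, in Spijker's sharp form~\cite{Kreiss,Spijker}, estimates $\sup_n\|A^n\|$ within a factor $ed$ by a resolvent bound that is semialgebraic in $A$.
Together with quantifier elimination, it already decides uniform power-boundedness of a semialgebraic family of matrices.
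The case $k=1$ of Lemma~\ref{lem:abel} is a scalar relative of this theorem.
High powers have been used to remove factors that depend on the dimension, for functions on orbits of compact groups~\cite{Barvinok} and for the joint spectral radius~\cite{BN}.
We are not aware of an earlier use of these tools that yields Theorem~\ref{thm:elim}, or of earlier versions of Theorems~\ref{thm:growth} and~\ref{thm:ltl}.

\section{Conclusion}

For admissible loops, and more generally for parametric C-finite sequences, the worst-case sensitivity over all iterations and a semialgebraic parameter region is computable to any relative precision.
Its growth with the horizon can be determined as well.
For uniformly bounded signals, the same holds for the robustness of LTL specifications up to any additive error.
In each case, integer time is replaced by real variables, so that no analysis of multiplicative relations among characteristic roots is needed.
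We leave open whether Theorem~\ref{thm:ltl} extends to all $\omega$-regular specifications, and what its complexity is.

\begin{thebibliography}{99}

\bibitem{AAGT}
Agrawal, M., Akshay, S., Genest, B., Thiagarajan, P.S.: Approximate verification of the symbolic dynamics of Markov chains. J. ACM \textbf{62}(1) (2015)

\bibitem{Aguirre}
Aguirre, A., Barthe, G., Hsu, J., Kaminski, B.L., Katoen, J.P., Matheja, C.: A pre-expectation calculus for probabilistic sensitivity. Proc. ACM Program. Lang. \textbf{5}(POPL) (2021)

\bibitem{Orbit}
Baier, C., et al.: The orbit problem for parametric linear dynamical systems. In: CONCUR (2021). arXiv:2104.10634

\bibitem{Prefix}
Baier, C., et al.: Parameter synthesis for parametric probabilistic dynamical systems and prefix-independent specifications. In: CONCUR (2022)

\bibitem{Barthe}
Barthe, G., Espitau, T., Gr\'egoire, B., Hsu, J., Strub, P.Y.: Proving expected sensitivity of probabilistic programs. Proc. ACM Program. Lang. \textbf{2}(POPL) (2018)

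\bibitem{BKS}
Bartocci, E., Kov\'acs, L., Stankovi\v{c}, M.: Automatic generation of moment-based invariants for Prob-solvable loops. In: ATVA (2019)

\bibitem{Barvinok}
Barvinok, A.: Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. Found. Comput. Math. \textbf{2} (2002)

\bibitem{BPR}
Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

\bibitem{BN}
Blondel, V.D., Nesterov, Y.: Computationally efficient approximations of the joint spectral radius. SIAM J. Matrix Anal. Appl. \textbf{27} (2005)

\bibitem{BCR}
Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)

\bibitem{BE}
Borwein, P., Erd\'elyi, T.: Pointwise Remez- and Nikolskii-type inequalities for exponential sums. Math. Ann. \textbf{316} (2000)

\bibitem{Noncancellation}
Effective noncancellation and positivity for simple linear recurrences. Preprint, arXiv:2612.20630 (2026)

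\bibitem{FP}
Fainekos, G.E., Pappas, G.J.: Robustness of temporal logic specifications for continuous-time signals. Theor. Comput. Sci. \textbf{410} (2009)

\bibitem{FS}
Flajolet, P., Sedgewick, R.: Analytic Combinatorics. Cambridge University Press (2009)

\bibitem{GAC}
Gao, S., Avigad, J., Clarke, E.M.: Delta-decidability over the reals. In: LICS (2012)

\bibitem{PSense}
Huang, Z., Wang, Z., Misailovic, S.: PSense: Automatic sensitivity analysis for probabilistic programs. In: ATVA (2018)

\bibitem{Kreiss}
Kreiss, H.O.: \"Uber die Stabilit\"atsdefinition f\"ur Differenzengleichungen die partielle Differentialgleichungen approximieren. BIT \textbf{2} (1962)

\bibitem{Matiyasevich}
Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{MMK}
Moosbrugger, M., M\"ullner, J., Kov\'acs, L.: Automated sensitivity analysis for probabilistic loops. In: iFM (2023). arXiv:2305.15259

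\bibitem{Polar}
Moosbrugger, M., Stankovi\v{c}, M., Bartocci, E., Kov\'acs, L.: This is the moment for probabilistic loops. Proc. ACM Program. Lang. \textbf{6}(OOPSLA2) (2022)

\bibitem{Richardson}
Richardson, D.: Some undecidable problems involving elementary functions of a real variable. J. Symb. Log. \textbf{33} (1968)

\bibitem{Skolem}
The Skolem problem in arbitrary order and positivity for simple recurrences. Preprint, arXiv:2612.33319 (2026)

\bibitem{Spel}
Spel, J., Junges, S., Katoen, J.P.: Are parametric Markov chains monotonic? In: ATVA (2019). arXiv:1907.08491

\bibitem{Spijker}
Spijker, M.N.: On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. BIT \textbf{31} (1991)

\bibitem{Wang}
Wang, P., Fu, H., Chatterjee, K., Deng, Y., Xu, M.: Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. Proc. ACM Program. Lang. \textbf{4}(POPL) (2020)

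\end{thebibliography}

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:ltl}}\label{app:ltl}

We need two lemmas. The first turns a time horizon into a real variable.

\begin{lemma}[Running Maximum]\label{lem:running}
Let $v$ be a uniformly bounded parametric C-finite sequence on a semialgebraic set $Z$.
Then $(z,\tau)\mapsto\max_{n\le\tau}v_n(z)$ is approximable on $Z\times[0,\infty)$.
\end{lemma}
\begin{proof}
Corollary~\ref{cor:main} provides a rational bound on $|v_n(z)|$.
After an increasing affine rescaling, we may assume $0\le v_n(z)\le1$.
Let $d$ be the order of the rescaled sequence, and fix a rational $\eps\in(0,1]$.
Put
\[
K=\lceil(1+2/\eps)^d\rceil,\qquad\eta=\frac1{4K}\le\eps .
\]
For fixed $z$, write $\mu(\tau)=\max_{n\le\tau}v_n(z)$.

\medskip
\emph{Claim: $\mu((1+2\eta)\tau)\le\mu(\tau)+\eps$ for all $\tau\ge K$.}
The shifts of $v(z)$ span a space of dimension at most $d$, and they lie in its unit ball for the supremum norm.
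By comparing volumes, a subset of this ball with pairwise distances greater than $\eps$ has at most $K$ elements.
Let $h=\lfloor\tau/K\rfloor$, so that $h\ge\tau/(2K)=2\eta\tau$.
Among the shifts by $0,h,\dots,Kh$, two are within distance $\eps$, say those by $ih$ and $jh$ with $i<j$.
This means
\[
|v_n-v_{n-(j-i)h}|\le\eps\qquad\text{for all }n\ge jh.
\]
If $\tau<n\le\tau+h$, then $n\ge Kh\ge jh$ and $0\le n-(j-i)h\le\tau$.
Hence $v_n\le\mu(\tau)+\eps$, which proves the claim.

\medskip
For $\tau<4K+1$, the running maximum involves boundedly many terms and is semialgebraic.
For $\tau\ge4K+1$, let $r=\tau/(\tau+1)$, so that $r^{\tau+1}\le e^{-1}\le r^\tau$.
If $n\le\tau$, then $r^n\ge e^{-1}$.
If $n>(1+2\eta)\tau$, then $n\ge(1+\eta)(\tau+1)$, because $\eta\tau\ge1+\eta$. In this case $r^n\le e^{-1-\eta}$.
With the polynomial $\omega$ of Lemma~\ref{lem:cutoff}, the claim yields
\[
\mu(\tau)\le\sup_n|v_n(z)\,\omega(r^n)|\le\max\bigl((1+\eta)(\mu(\tau)+\eps),\ \eta\bigr)\le\mu(\tau)+3\eps .
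\]
The sequence $v_n(z)\,\omega(r^n)$ is parametric C-finite in $(z,\tau)$ and bounded by $2$.
By Theorem~\ref{thm:elim}, the supremum of its absolute values is within $2\eps$ of a computable semialgebraic function.
That function is within $3\eps$ of $\mu(\tau)$.\qed
\end{proof}

The second lemma replaces a representation of a bounded sequence by one in which the matrix powers are bounded too.
Write $|X|_{\max}$ for the largest absolute value of an entry of a matrix or vector $X$.

\begin{lemma}[Bounded Representation]\label{lem:normal}
Let $u_n=C_0A_0^nb_0$, where $C_0\in\R^{m\times d}$, $A_0\in\R^{d\times d}$ and $b_0\in\R^d$, and suppose $|u_n|_{\max}\le1$ for all $n$.
Then there are $C$, $A$ and $b$ of the same sizes such that, for all $n$,
\[
u_n=CA^nb,\qquad |C|_{\max}\le2,\quad|b|_{\max}\le2,\quad|A^n|_{\max}\le2.
\]
\end{lemma}
\begin{proof}
The shifts of $u$ span a space $V$ of dimension $d'\le d$, and they form a bounded subset of $V$ in the supremum norm.
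If $d'=0$, take $C$, $A$ and $b$ to be zero.
Otherwise, fix a determinant function on $V$.
The supremum of its absolute value over $d'$-tuples of shifts is positive and finite.
Choose a tuple that attains at least half of it.
This tuple is a basis of $V$, and by Cramer's rule every shift of $u$ has coordinates in $[-2,2]$.

In this basis, let $A$ be the matrix of the shift by $1$, let $b$ be the coordinate vector of $u$, and let $C$ be the matrix of evaluation at time $0$.
Then $u_n=CA^nb$.
Each column of $A^n$ is the coordinate vector of a shift of $u$, and each column of $C$ is a term of $u$.
This gives the bounds.
If $d'<d$, pad with zeros.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ltl}]
Multiplying all signals by a positive constant multiplies the robustness by the same constant.
By Corollary~\ref{cor:main}, we may therefore assume that all signals are bounded by $1$.
Stack them into one sequence $u_n(p)\in[-1,1]^m$ with a representation of order $d$.

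\paragraph{A space of bounded representations.}
Apply Theorem~\ref{thm:elim} with $\eps=1$ to each entry of $A^n$, taking the matrix $A\in\R^{d\times d}$ itself as the parameter.
This gives semialgebraic functions $G_{ij}$ with $G_{ij}(A)\le\sup_n|(A^n)_{ij}|\le2G_{ij}(A)$.
Let $Z$ be the semialgebraic set of tuples $z=(p,C,A,b)$ such that
\begin{itemize}
\item $p\in S$, $|C|_{\max}\le2$ and $|b|_{\max}\le2$;
\item $G_{ij}(A)\le2$ for all $i,j$;
\item $CA^nb=u_n(p)$ for all $n<2d$.
\end{itemize}
By Lemma~\ref{lem:normal}, every $p\in S$ is the first component of some $z\in Z$.
For $z\in Z$, each coordinate of $CA^nb-u_n(p)$ has order at most $2d$, so $CA^nb=u_n(p)$ for all $n$.
Moreover, $|A^n|_{\max}\le4$ for all $n$.
Hence, for all $x\in\R^d$,
\begin{equation}\label{eq:bounds}
\|A^nx\|\le4d\,\|x\|,\qquad|CA^nx|_{\max}\le\Lambda\|x\|,\quad\text{where }\Lambda=8d^2 .
\end{equation}

For $z\in Z$ and $x\in\R^d$, let $\sigma_\varphi(z,x)$ be the robustness of $\varphi$ at time $0$ on the signals $(CA^nx)_n$, with deadlines evaluated at $p$.
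The robustness at time $n$ is then $\sigma_\varphi(z,A^nx)$.
By~\eqref{eq:bounds}, $\sigma_\varphi(z,\cdot)$ is finite and $\Lambda$-Lipschitz.
Let $\mathcal B_R$ be the closed Euclidean ball of radius $R$ around $0$ in $\R^d$.

\medskip
\emph{Claim: For every formula $\varphi$ and every rational $R>0$, the function $\sigma_\varphi$ is approximable on $Z\times\mathcal B_R$.}
We use induction on $\varphi$.
Put $R'=4dR$, so that $A^nx\in\mathcal B_{R'}$ for all $x\in\mathcal B_R$ and all $n$.
For atoms, $\sigma_\varphi$ is a polynomial.
Negation and conjunction follow from the closure properties of approximable functions.
So does the next-step operator, since $\sigma_{\LX\varphi}(z,x)=\sigma_\varphi(z,Ax)$ and the induction hypothesis applies to $R'$.

For the remaining operators, define
\[
\Delta(z,x,y,\tau)=\min_{n\le\tau}\|A^nx-y\|\qquad\text{on }Z\times\mathcal B_R\times\mathcal B_{R'}\times[0,\infty).
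\]
The sequence $-\|A^nx-y\|^2$ is parametric C-finite in $(z,x,y)$ and bounded by $4R'^2$ in absolute value.
By Lemma~\ref{lem:running}, $\Delta^2$ is approximable.
If $g$ is within $\eps^2$ of $\Delta^2$, then $\sqrt{\max(g,0)}$ is within $\eps$ of $\Delta$.
Hence $\Delta$ is approximable.

Now let $f$ be approximable on $Z\times\mathcal B_{R'}$ and $\Lambda$-Lipschitz in its second argument.
For every $w\in\mathcal B_{R'}$, we have $f(z,w)=\sup_{y\in\mathcal B_{R'}}(f(z,y)-\Lambda\|w-y\|)$.
Substituting $w=A^nx$ and maximizing over $n\le\tau$ gives
\begin{equation}\label{eq:lip}
\max_{n\le\tau}f(z,A^nx)=\sup_{y\in\mathcal B_{R'}}\bigl(f(z,y)-\Lambda\,\Delta(z,x,y,\tau)\bigr).
\end{equation}
The left-hand side of~\eqref{eq:lip} is therefore approximable in $(z,x,\tau)$.
Replacing $f$ by $-f$ shows the same for the minimum.

Finally, with $\tau$ ranging over the real numbers such that $0\le\tau\le t(p)$,
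\begin{align*}
\sigma_{\LF_{\le t}\psi}(z,x)&=\sup_\tau\ \max_{n\le\tau}\sigma_\psi(z,A^nx),\\
\sigma_{\varphi\,\LU_{\le t}\,\psi}(z,x)&=\sup_\tau\ \min\Bigl(\max_{n\le\tau}\sigma_\psi(z,A^nx),\ \min_{n\le\tau-1}\sigma_\varphi(z,A^nx)\Bigr),
\end{align*}
where the last minimum is omitted for $\tau<1$.
The first identity is immediate.
For the second, the choice $\tau=j$ shows that the right-hand side is at least the $j$th term in Definition~\ref{def:robust}.
Conversely, given $\tau$, let $j\le\tau$ attain the inner maximum.
Every $i<j$ satisfies $i\le\tau-1$, so the term for $\tau$ is at most the $j$th term in Definition~\ref{def:robust}.
By the induction hypothesis for $R'$ and by~\eqref{eq:lip}, both right-hand sides are finite suprema of approximable functions over a semialgebraic family of non-empty sets.
They are thus approximable, which proves the claim.

\medskip
For every $z=(p,C,A,b)\in Z$, we have $b\in\mathcal B_{2d}$ and $\sigma_\varphi(z,b)=\rho_\varphi(p)$.
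Hence $\rho_\varphi(p)$ is the supremum of the approximable function $z\mapsto\sigma_\varphi(z,b)$ over the non-empty set of $z\in Z$ with first component $p$.
So $\rho_\varphi$ is approximable.\qed
\end{proof}

\end{document}
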